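# Correcting for Many Bounded Confounders with Few Secondary Outcomes under Low-Order Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment that records only secondary outcomes can remove selection bias from an observational estimate of the effect on a primary outcome. The control function method for doing so needs as many secondary outcomes as there are unobserved confounders. We give conditions under which the required number does not depend on the number of confounders. Suppose the confounders have a positive density on a bounded rectangle, and that the log density and the outcome equations are smooth and involve interactions among at most $d$ confounders at a time. Then $d+2$ secondary outcomes identify the average treatment effect, however far the number of confounders exceeds this, under any smooth selection rule with overlap. The secondary outcome equations must be analytic and in general position, and two of them must be monotone. They may have additive errors of unknown distribution that are unrelated to the rest of the model and form two independent groups. If the secondary outcomes are additive in the confounders, $d+1$ of them suffice and $d$ do not. If they are linear and satisfy a rank condition, selection need not be smooth. With $d+1$ error-free linear secondary outcomes and $J>d+1$ confounders, the minimax rate over Lipschitz models is $n^{-1/(J+2)}$.

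## 1 Introduction

Long-term outcomes are usually found in administrative records, where treatment is not randomized. Experiments randomize treatment but often end before those outcomes are realized. Athey, Chetty and Imbens (2020), henceforth ACI, show how to combine the two when both record a secondary outcome, such as an early test score. Their key assumption is latent unconfoundedness: treatment is independent of the primary potential outcome given the secondary potential outcome.

In their control function interpretation, this assumption holds because the secondary outcome can be inverted to recover the confounder. As ACI point out, the dimension of the confounder then cannot exceed that of the secondary outcome. This is a demanding limit. Placement in a small class may depend on several abilities, on behavior, on health and on family resources, while an experiment records a handful of scores. The researcher does not even know how many confounders there are.

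Later work relaxes latent unconfoundedness but largely keeps the idea that the measurements must be as rich as the confounders. Imbens, Kallus, Mao and Wang (2025) use three groups of secondary outcomes and completeness conditions, which in linear models call for at least as many proxies as confounders. Ghassami et al. (2022) give a related proximal strategy, as well as strategies that directly equate biases or associations across outcomes. Kawato (2026) has the experiment measure the confounding characteristic itself. Some restriction is unavoidable: Obradović (2026) shows that without one the experiment does not narrow the identified set.

In this paper we restrict how the confounders interact and leave their number free. A function has *order* $d$ if it is a sum of terms that each depend on at most $d$ confounders. Order one means additivity, and order two allows arbitrary pairwise interactions.

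Our first and main contribution is an identification theorem for confounders with a positive density on a bounded rectangle. Suppose the log density and the outcome equations have order $d$. Under the smoothness, monotonicity, error and general position conditions of Section 3, $d+2$ secondary outcomes identify both the average effect and the number of confounders (Theorem 1). For example, four secondary outcomes can correct for a hundred correlated confounders with pairwise interactions. The selection probability may have interactions of every order. No instrument is used, and the secondary outcomes need not determine the confounders or be complete for them.

Our second contribution is to locate the limits of this result. With more confounders than secondary outcomes, $d$ secondary outcomes are not enough (Theorem 2). For additive secondary outcomes the exact threshold is therefore $d+1$. With linear secondary outcomes that satisfy a rank condition, selection need not be smooth (Theorem 3). If those outcomes are also error-free and the confounders are independent, bounded support can be replaced by sufficiently thin tails, but not by normal tails (Theorem 4).

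Our third contribution is the minimax rate of estimation in the error-free linear model with Lipschitz primitives (Theorem 5). The rate is polynomial and deteriorates with the number of confounders. Identification rests on units for whom most confounders are near an extreme, and the lower bound shows that no estimator avoids the resulting cost.

The argument draws on several earlier ideas. The use of extreme units goes back to identification at infinity in selection models (Chamberlain 1986; Heckman 1990; Khan and Tamer 2010). Linear models with more independent factors than measurements are studied by Kagan, Linnik and Rao (1973) and Bonhomme and Robin (2010). Cruces (2010) separates bounded linear factors using the shape of the support. Lachapelle et al. (2023) and Brady et al. (2025) use limits on interactions to identify nonlinear latent representations, but they require the map from latent to observed variables to be one-to-one. Here that map is many-to-one, the factors are dependent, and the primary outcome is seen only under selection.

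## 2 Two Examples

### 2.1 Set Up

Unit $i$ belongs to the experimental or the observational sample, $G_i\in\{\mathrm E,\mathrm O\}$, and receives treatment $W_i\in\{0,1\}$. It has a scalar primary potential outcome $Y_i^{\mathrm P}(w)$ and a vector of $K$ secondary potential outcomes $Y_i^{\mathrm S}(w)$. We observe $W_i$ and $Y_i^{\mathrm S}=Y_i^{\mathrm S}(W_i)$ in both samples. We observe $Y_i^{\mathrm P}=Y_i^{\mathrm P}(W_i)$ only in the observational sample. The estimand is

$$\tau=\mathbb E\left[Y_i^{\mathrm P}(1)-Y_i^{\mathrm P}(0)\mid G_i=\mathrm O\right].$$

We omit pretreatment variables, since the identification arguments can be applied conditionally on them. We also drop the index $i$. The unobserved confounders are $\eta=(\eta_1,\dots,\eta_J)$.

### 2.2 Three Confounders and Two Test Scores

Let $\eta$ be uniform on $[0,1]^3$, and let the two scores be

$$Y^{\mathrm S}(w)=(2\eta_1+\eta_2+\eta_3,\ \ \eta_1+\eta_2+2\eta_3).$$

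Suppose $Y^{\mathrm P}(w)=\eta_2$, so that $\tau=0$, and suppose observational units are treated with probability $(1+2\eta_2)/4$. The scores do not determine $\eta_2$, and latent unconfoundedness fails. Writing $\pi$ for the observational treatment probability given the scores, the ACI estimand equals

$$\mathbb E\left[\frac{\operatorname{Var}(\eta_2\mid Y^{\mathrm S})}{2\pi(1-\pi)}\right]>0 .$$

The effect can nevertheless be recovered. The scores fill a hexagon. Along each side one confounder varies, and the other two are fixed at zero or one. On the sides, therefore, the scores determine all three confounders, and the observational sample reveals $m_w(u)=\mathbb E[Y^{\mathrm P}(w)\mid\eta=u]$ there.

Let $\bar m_{w,s}$ be the average of $m_w$ along side $s$, taken over the population distribution of the confounder that varies. The experiment supplies that distribution. Opposite sides fix the other two confounders at opposite endpoints. Hence, for any additive $m_w$,

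$$\mathbb E[Y^{\mathrm P}(w)]=\frac12\sum_{s=1}^6\bar m_{w,s}-m_w(0,0,0)-m_w(1,1,1).$$

### 2.3 An Example with an Interaction

Now add a multiple of $\eta_1(1-\eta_1)\eta_2(1-\eta_2)$ to $Y^{\mathrm P}(1)$. This changes $\tau$ but vanishes on every edge of the cube, so the formula misses it. Pairwise interactions can be read only from faces on which two confounders vary. With many confounders, a third secondary outcome is what makes such faces visible.

Two further difficulties arise when the secondary outcomes are nonlinear. The image of a face may lie inside the support, where its units are mixed with many others. And knowing that image as a set does not tell us which directions on it correspond to which confounders. The proof of Theorem 1 resolves both.

## 3 The General Case

### 3.1 Three Maintained Assumptions

Unless stated otherwise, $J\ge K\ge2$, the number $J$ is unknown, and $\eta$ takes values in $[0,1]^J$. Any bounded rectangle can be rescaled to this cube. The secondary outcomes are

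$$Y^{\mathrm S}(w)=H_w(\eta)+\varepsilon(w),$$

where $H_w$ is an unknown map into $\mathbb R^K$. Write $p(u)=\Pr(W=1\mid\eta=u,G=\mathrm O)$.

**Assumption 1 (Validity of the Experiment).** *The vector $(\eta,\varepsilon(0),\varepsilon(1))$ has the same distribution in both samples. In the experiment, $W$ is independent of this vector and takes both values with positive probability.*

**Assumption 2 (Selection on the Confounders).** *We have $0<p(u)<1$ for all $u$. In the observational sample, for $w=0,1$, the error $\varepsilon(w)$ is independent of $(\eta,W)$, and $Y^{\mathrm P}(w)$ is integrable with*
$$\mathbb E[Y^{\mathrm P}(w)\mid\eta,\varepsilon(w),W]=m_w(\eta).$$

**Assumption 3 (Measurement).** *For a known $K_1$ with $1\le K_1<K$, the first $K_1$ components of $\varepsilon(w)$ are independent of the others. The map $H_w$ is continuously differentiable. Its first and last components have nonzero partial derivatives with respect to every confounder throughout the cube.*

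Errors within a group may be arbitrarily dependent. They need not have moments or a density, and they may be zero.

We call $\tau$ *identified in a class of models* if any two models in the class that generate the same observed distribution have the same $\tau$. The two models may have different numbers of confounders.

### 3.2 Low-Order Interactions

The following assumption takes the place of latent unconfoundedness.

**Assumption 4 (Low-Order Interactions).** *For known $d,r\ge1$, the confounders have a positive density $f$ on $[0,1]^J$, the functions $\log f$, $m_0$ and $m_1$ are continuous and have order $d$, and $H_0$ and $H_1$ have order $r$.*

For $d=1$ the confounders are independent. For $d=2$ they may, for example, be jointly normal with any nonsingular covariance matrix, truncated to a rectangle. The assumption neither implies nor is implied by latent unconfoundedness.

We also need to exclude coincidences in $H_w$. A *$k$-face* of the cube is obtained by leaving $k$ coordinates free and fixing each of the others at zero or one. A point $u$ is *critical* for a real function $g$ if $\partial_jg(u)=0$ whenever $0<u_j<1$. In particular, every vertex is critical. A critical point is *nondegenerate* if the Hessian in those coordinates is nonsingular and $\partial_jg(u)\neq0$ for every other $j$.

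**Definition 1 (General Position).** *Let $H$ have order $r$ and be real analytic on a neighborhood of the cube. It is in general position if the following hold.*

*(a) For almost every $\omega\in\mathbb R^K$, the critical points of $\omega^\top H$ are nondegenerate and have distinct values.*

*(b) Every $k$-face with $1\le k\le K-1$ has a dense set of points at which, for some $\omega$, the restriction of $\omega^\top H$ to the face has zero gradient and nonsingular Hessian.*

*(c) At every vertex, any $K$ columns of the Jacobian of $H$ are linearly independent. No vertex has the same image as an interior point of an edge.*

*(d) If $r\ge2$, let $\phi$ be a smooth diffeomorphism from an open box in $\mathbb R^{r+1}$ into the interior of an $(r+1)$-face. If $H\circ\phi$ has order $r$, then the Jacobian of $\phi$ has exactly one nonzero entry in each column.*

Condition (d) says that mixing the confounders creates interactions of higher order. All four conditions are generic, in the sense used by Sauer, Yorke and Casdagli (1991).

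**Lemma 1.** *Suppose $r=1$ or $K\ge r+2$. There is an integer $N$ with the following property. For every analytic $H$ of order $r$, the map $H+P$ is in general position for Lebesgue-almost every polynomial map $P$ of order $r$ and degree at most $N$.*

Small perturbations preserve the monotonicity in Assumption 3. We can now state the main result.

**Theorem 1.** *Suppose $K\ge d+1$, and either $r=1$ or $K\ge r+2$. Consider the class of models that satisfy Assumptions 1–4, in which $H_0$ and $H_1$ are in general position and $f,p,m_0,m_1$ are infinitely differentiable on the closed cube. In this class $\tau$ and $J$ are identified.*

**Remark 1.** Only $H_w$ is required to be generic. The theorem holds for every smooth selection rule with overlap, and for every $f$ and $m_w$ allowed by the assumptions.

**Remark 2.** Each face of dimension below $K$ creates a singularity in the distribution of $H_w(\eta)$, even if its image lies inside the support. The strength of the singularity reveals the dimension of the face. The limit on interactions in $H_w$ then fixes the coordinates on the faces. Finally, the size of the singularity reveals $f$ in the experiment and $m_w$ in the observational sample. The experiment matters because selection multiplies $f$ by a function with unrestricted interactions.

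### 3.3 Too Few Secondary Outcomes

The condition $K\ge d+1$ cannot be weakened, even if $H_w$ and $f$ are known.

**Theorem 2.** *Let $J>K\ge1$. Fix a positive continuous density $f$ and a continuously differentiable map $H$. Suppose the first $K$ columns of its Jacobian are linearly independent on $U\times[0,1]^{J-K}$, for some nonempty open $U\subset(0,1)^K$. Then there are two models with the same observed distribution and different values of $\tau$. Both satisfy Assumptions 1 and 2, with density $f$, with $H_0=H_1=H$, without errors, and with smooth $m_w$ of order $K$. If $H$ and $f$ are smooth, so are the two selection probabilities.*

The condition on $H$ holds for every additive map in general position, and for a nonempty open set of maps of each order. For additive secondary outcomes, Theorems 1 and 2 thus give the exact threshold $K=d+1$. When $r=d\ge2$ they leave only the case $K=d+1$ undecided.

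### 3.4 The Linear Model

Linear maps are not in general position, but they allow a more direct argument that needs no smoothness of $p$. By the *linear model* we mean

$$H_w(u)=c_w+A_wu,$$

where $c_w$ and $A_w$ are unknown and any $K$ columns of $A_w$ are linearly independent. The functions $m_w$ remain nonparametric.

**Theorem 3.** *If $K\ge d+1$, then $\tau$ and $J$ are identified in the class of linear models that satisfy Assumptions 1–4. The selection probability need only be measurable.*

The next result shows how far bounded support can be relaxed.

**Theorem 4.** *Consider linear models without errors that satisfy Assumptions 1 and 2. Let the confounders be independent, with densities $\exp(-V_j)$ on the real line, where $V_j$ is twice continuously differentiable. Let $m_0$ and $m_1$ be Lipschitz and of order $K-1$, and let $p$ be bounded away from zero and one.*

*(i) In the class of such models with $V_j''(u)\to\infty$ as $|u|\to\infty$ for every $j$, the effect $\tau$ is identified.*

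*(ii) Let $J>K$. Fix a matrix $A$ as in the linear model, and fix functions $V_j$ whose second derivatives are bounded above. Then there are two such models, with these $V_j$, with $A_0=A_1=A$ and with additive $m_w$, that have the same observed distribution and different values of $\tau$.*

For densities proportional to $\exp\{-(1+u^2)^{\gamma/2}\}$ with $\gamma>0$, part (i) applies when $\gamma>2$ and part (ii) applies when $\gamma\le2$. Normal confounders fall on the negative side.

## 4 Estimation

We consider the linear model on the cube, without errors, with $J>K=d+1\ge2$ and $J$ known. Each sample has $n$ independent units, and the experiment treats with probability $1/2$. Let $\mathcal P$ be the class of such models that satisfy Assumptions 1, 2 and 4 and the following bounds:

- The entries of $c_w$ and $A_w$ are at most $L$ in absolute value, and all $K\times K$ minors of $A_w$ are at least $1/L$ in absolute value.
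- The functions $\log f$, $m_0$ and $m_1$ are $L$-Lipschitz.
- We have $|Y^{\mathrm P}(w)|\le L$ and $1/L\le p\le1-1/L$.

Here $L\ge4$ is a known constant, large enough that $\mathcal P$ is not empty.

**Theorem 5.** *Let $b_n=n^{-1/(J+2)}$. There is an estimator $\hat\tau$ such that*
$$\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mathcal P}\ \Pr(|\hat\tau-\tau|>Cb_n)=0 .$$
*Conversely, there is a constant $c>0$ such that every estimator satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P}\ \Pr(|\hat\tau-\tau|>cb_n)\ge1/4 .$$
*The lower bound holds even if $c_w$, $A_w$ and $f$ are known.*

The estimator is constructed in the appendix and has three steps. It fits $c_w$ and $A_w$ to the convex hull of the experimental data. Near the boundary of the fitted support, it estimates $f$ from experimental counts and $m_w$ from observational averages. It then extends both functions to the whole cube using their order, and integrates.

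## 5 Conclusion

With bounded confounders and the regularity conditions above, the number of secondary outcomes an experiment needs is governed by the order of the interactions among the confounders. The number of confounders does not enter the identification condition. It reappears in the rate of convergence, which is slow when there are many.

We have not derived rates for the nonlinear model or for secondary outcomes measured with error. Nor have we determined how much is gained by recording more than the minimum number of secondary outcomes. These questions will decide how useful the results are at realistic sample sizes.

## Appendix: Proofs of Results

In the identification proofs we fix a treatment level and drop the subscript $w$. We write $p$ for the probability of receiving that level. A tilde marks a second model with the same observed distribution. It suffices to show that $\int mf=\int\tilde m\tilde f$.

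The first lemma is a version of the anchored decomposition of Kuo et al. (2010), with different anchors for different terms.

**Lemma A.1.** *For each set $B$ of $k$ coordinates, choose a face $F_B$ whose free coordinates are $B$. There are finitely many constants $\gamma_\ell$ and maps $\pi_\ell$ such that every $g$ of order $k$ satisfies*
$$g=\sum_\ell\gamma_\ell\,g\circ\pi_\ell .\tag{A.1}$$
*Each $\pi_\ell$ replaces some coordinates by zero or one and has its range in a single $F_B$.*

**Proof.** Let $u^E$ be $u$ with the coordinates in $E$ set to zero, and put
$$\Delta_Dg(u)=\sum_{E\subseteq D}(-1)^{|E|}g(u^E).$$
This operator annihilates any function that omits a coordinate in $D$. Suppose $g=\sum_{|D|=a}g_D$, where $g_D$ depends only on $u_D$. Then $\Delta_Dg=\Delta_Dg_D$ depends only on $u_D$, and it differs from $g_D$ by a function of order $a-1$. Order $-1$ means zero.

For $|D|\le k$, let $\pi_D$ keep the coordinates in $D$ and set the others to zero or one, so that its range lies in some $F_B$ with $B\supseteq D$. Define $g_k=g$ and
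$$g_{a-1}=g_a-\sum_{|D|=a}(\Delta_Dg_a)\circ\pi_D .$$
By induction, $g_a$ has order $a$, and $g-g_a$ is a fixed combination of the form in (A.1). Finally $g_{-1}=0$. $\square$

The second lemma removes the errors. Its first step is a special case of Theorem 1 of Gassiat, Le Corff and Lehéricy (2022), for which we give a direct proof.

**Lemma A.2.** *Under Assumptions 1–4, we can translate $\tilde H$ so that the images of the measures $f\,du$, $pf\,du$ and $mpf\,du$ under $H$ equal their counterparts in the second model.*

**Proof.** Let $M(x,y)=\mathbb E\exp\{(x,y)^\top H(\eta)\}$, with the argument split according to the two groups of errors. This function is entire. Near zero the characteristic functions of the errors do not vanish, and they can be cancelled from the experimental distribution. This gives
$$M(x,y)\,\tilde M(x,0)\,\tilde M(0,y)=\tilde M(x,y)\,M(x,0)\,M(0,y),$$
first for small imaginary arguments and then everywhere.

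Take $x$ real and $y=(0,\dots,0,\lambda)$ with $\lambda\to\infty$. The last component of $H$ has a unique maximizer. Hence $M(x,y)/M(0,y)\to\exp(x^\top t)$, where $t$ is the first block of $H$ at that maximizer. The same holds in the second model. So $\tilde M(x,0)/M(x,0)$ is the exponential of a linear function. By symmetry so is $\tilde M(0,y)/M(0,y)$, and therefore so is $\tilde M/M$.

After a translation, $\tilde M=M$. The two errors then have the same characteristic function $\nu$ near zero. By Assumption 2,
$$\mathbb E\left[\mathbf 1_{W=w}\exp(\mathrm it^\top Y^{\mathrm S})\mid G=\mathrm O\right]=\nu(t)\int\exp(\mathrm it^\top H)\,pf\,du .$$
Inserting $Y^{\mathrm P}$ on the left inserts $m$ on the right. The transforms of the image measures therefore agree near zero. These measures have compact support, so they agree. $\square$

### Proof of Lemma 1

We use the following dimension count. Suppose $\Phi(x,P)$ is smooth, is affine and onto in $P$, and has more components than $x$ has dimensions. Then for almost every $P$ the equation $\Phi(x,P)=0$ has no solution. Indeed, the solution set in $(x,P)$ is a manifold of lower dimension than the space of $P$, so its projection is null.

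*(a)* Fix $\omega\ne0$ and the nonlinear part of $P$. The linear part adds $b^\top u$ to $\omega^\top H$. Consider the interior of a face with free coordinates $B$. By Sard's theorem, for almost every $b_B$ its critical points have nonsingular Hessians, so there are countably many. They do not depend on $b_j$ for $j\notin B$. Hence for almost every $b$ they are nondegenerate.

The critical set is closed and nondegenerate critical points are isolated in it, so it is finite. Locally in $b$, each critical point $u(b)$ moves smoothly, and its critical value has gradient $u(b)$. Two distinct critical points thus have equal values only on a null set. Fubini's theorem gives (a).

*(b)* Fix a rational point $u^0$ in the interior of the face. There is an $\omega\ne0$ orthogonal to the $k\le K-1$ columns of the Jacobian that correspond to free coordinates. Adding vector multiples of $(u_j-u_j^0)^2$ leaves those columns unchanged and varies the diagonal of the Hessian of $\omega^\top H$ freely. That Hessian is therefore nonsingular for almost every $P$.

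*(c)* Each minor at a vertex is a nonzero polynomial in the linear part of $P$. Equality of the images of a vertex and an interior point of an edge is a system of $K\ge2$ equations in one unknown. The dimension count applies.

*(d)* Suppose $\phi$ violates (d) for $H+P$ at some point. Then there is a coordinate $a$ such that no column of the Jacobian of $\phi$ at that point is a multiple of the $a$-th unit vector. Let $\phi_{-a}$ be $\phi$ without coordinate $a$. Near that point, every partial derivative of $\phi_{-a}$ is nonzero.

Choose $q$ such that $(q-1)^{r+1}K>q^{r+1}(r+1)$, which is possible because $K>r+1$. Place a product grid with $q$ values per axis near the point. For almost every such grid, $\phi_{-a}$ takes distinct values at the grid points. To see this, note that two grid points differ on some axis, and one of them can be moved along that axis without moving the other.

Let $u_\alpha$, for $\alpha\in\{1,\dots,q\}^{r+1}$, be the images of the grid points under $\phi$. The map $(H+P)\circ\phi$ has order $r$. So for each $\alpha\in\{2,\dots,q\}^{r+1}$, the alternating sum of $H+P$ vanishes over the $2^{r+1}$ points obtained by replacing entries of $\alpha$ by one. These are $(q-1)^{r+1}K$ equations in $q^{r+1}(r+1)$ unknown coordinates.

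The point $u_\alpha$ appears only in the $K$ equations indexed by $\alpha$. Polynomials of degree $q^{r+1}$ in the $r$ free coordinates other than $a$ can take arbitrary values at the points $u_\alpha$. The system is thus onto in $P$ when $N\ge q^{r+1}$. Apply the dimension count for each face and each $a$, on the open set of arrays whose points remain distinct after deleting coordinate $a$. $\square$

### Proof of Theorem 1

Apply Lemma A.2.

*Step 1: An expansion.* Let $\omega$ satisfy Definition 1(a). Let $k(u)$ be the number of coordinates of $u$ that lie in $(0,1)$. For any smooth function $\psi$, as $\lambda\to\infty$,
$$\int_{[0,1]^J}\psi\exp(\mathrm i\lambda\omega^\top H)\,du\ \sim\sum_{u\text{ critical}}\exp\{\mathrm i\lambda\omega^\top H(u)\}\,\lambda^{-J+k(u)/2}\Big(\kappa_u\psi(u)+\sum_{j\ge1}\kappa_{u,j}(\psi)\lambda^{-j}\Big).\tag{A.2}$$
The sum is finite, and $\kappa_u\ne0$ depends only on $H$, $\omega$ and $u$.

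To see this, use a partition of unity. Near a noncritical point, some coordinate in $(0,1)$ has a nonzero partial derivative. Integration by parts in that coordinate shows that the contribution decays faster than any power of $\lambda$. Near a critical point, apply stationary phase with parameters to the $k(u)$ interior coordinates (Hörmander 1990, Theorem 7.7.6). This gives an expansion whose leading term is a nonzero multiple of $\lambda^{-k(u)/2}$ times the amplitude. The remaining phase has nonzero partial derivatives in the other $J-k(u)$ coordinates. Integration by parts in each of them gives a boundary term with a factor $\lambda^{-1}$.

A finite trigonometric sum with distinct frequencies tends to zero only if its coefficients vanish. The expansion (A.2) is therefore unique.

*Step 2: The images of the faces agree.* Let $\Omega$ be the set of $\omega$ that satisfy (a) in both models. Its complement is null. By Lemma A.2, the left side of (A.2) is the same in both models for $\psi=f$. It is also the same when $\psi$ is $f$ times a component of $H$.

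Since $f>0$, every critical point appears in the expansion for $\psi=f$. That expansion reveals its exponent $J-k(u)/2$, and the ratio of leading coefficients reveals $H(u)$. The largest exponent is $J$, attained at the vertices. Hence $\tilde J=J$. Moreover, for each $k$, the critical points with $k(u)=k$ have the same images in both models.

By (b) and the implicit function theorem, the points that are critical for some $\omega\in\Omega$ are dense in every face of dimension at most $K-1$. Let $\Sigma_k$ be the image under $H$ of the union of the $k$-faces. Taking closures gives $\tilde\Sigma_k=\Sigma_k$ for $k\le K-1$.

*Step 3: The edges through one vertex agree.* Reflect coordinates so that the first components of $H$ and $\tilde H$ increase in every confounder. Then $t_0=H(0)=\tilde H(0)$, because this is the point of $\Sigma_0$ with the smallest first component. Only points near the origin are mapped near $t_0$.

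For a set $B$ of at most $K-1$ coordinates, let $\mathcal N_B$ be the image under $H$ of a small ball around the origin in $\mathbb R^B$. By (c), this is an analytic submanifold of dimension $|B|$.

By Step 2, near the origin $\tilde H$ maps the face through the origin with free coordinates $B$ into the union of the $\mathcal N_{B'}$ with $|B'|=|B|$. So it maps a subset of positive measure into a single $\mathcal N_{B'}$. Near $t_0$ that submanifold is the zero set of an analytic map. By the identity theorem,
$$\tilde H\text{ maps a neighborhood of the origin in }\mathbb R^B\text{ into }\mathcal N_{B'} .\tag{A.3}$$

Take $|B|=1$. No two columns of the Jacobian at the origin are parallel, in either model. After a permutation of the confounders, the images of the $j$-th edges through the origin therefore agree near $t_0$. Both images are graphs of analytic functions of the first component, so they agree until one of them ends. They end at the same point. Otherwise a point of $\Sigma_0$ would be the image of an interior point of an edge, contrary to (c).

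We can thus transform each confounder in the second model by an analytic diffeomorphism of $[0,1]$ so that $\tilde H=H$ on the edges through the origin. This preserves the orders of $\tilde H$ and $\tilde m$. It preserves the order of $\log\tilde f$ because the log Jacobian is additive.

*Step 4: The maps agree.* If $r=1$, additivity already gives $\tilde H=H$.

Otherwise take $|B|=r+1\le K-1$ in (A.3). The two Jacobians now agree at the origin. Comparing tangent spaces at $t_0$ and using (c) gives $B'=B$. Hence $\tilde H=H\circ\phi$ near the origin in $\mathbb R^B$, where $\phi$ is analytic, fixes the coordinate axes pointwise, and has the identity as its Jacobian at the origin.

For small $s>0$, the map $\phi$ sends a box around $s(1,\dots,1)$ diffeomorphically into the interior of the face. Since $\tilde H$ has order $r$, condition (d) applies. The Jacobian of $\phi$ is close to the identity on this box, so it is diagonal there. By analyticity it is diagonal near the origin. Each component of $\phi$ thus depends only on its own coordinate, and $\phi$ is the identity.

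By analyticity, $\tilde H=H$ on every $(r+1)$-face through the origin. Lemma A.1 gives $\tilde H=H$ on the cube.

*Step 5: The densities and regressions agree.* The two models now have the same critical points and the same constants $\kappa_u$. Apply (A.2) to $\psi=f$, $pf$ and $mpf$. Since $pf>0$, we obtain $\tilde f=f$ and $\tilde m=m$ at every critical point for every $\omega\in\Omega$. These points are dense in every $(K-1)$-face.

The functions $\log f-\log\tilde f$ and $m-\tilde m$ are continuous, have order $d\le K-1$, and vanish on those faces. By Lemma A.1 they vanish everywhere. $\square$

### Proof of Theorem 2

The counterexamples here and below share one design. Take $Y^{\mathrm S}(0)=Y^{\mathrm S}(1)=T=H(\eta)$, take $Y^{\mathrm P}(0)=0$, and let $Y^{\mathrm P}(1)$ be binary with mean $m(\eta)$. Now $p$ is the probability of treatment. For given $H$ and $f$, the observed distribution depends on $(p,m)$ only through $\mathbb E[p\mid T]$ and $\mathbb E[pm\mid T]$. So the pairs $(p,m)$ and $(1/2,m+\delta)$ are observationally equivalent if
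$$\mathbb E[p\mid T]=\tfrac12,\qquad\mathbb E[pm\mid T]=\tfrac12\,\mathbb E[m+\delta\mid T].\tag{A.4}$$
Their effects differ by $\mathbb E[\delta]$.

Let $m(u)=(1+u_J)/3$. Let $\delta_0\ge0$ be a nonzero smooth function of $(u_1,\dots,u_K)$ with compact support in $U$. Write $v=(u_{K+1},\dots,u_J)$. On $U\times[0,1]^{J-K}$, the pair $(t,v)$ with $t=H(u)$ gives local coordinates. The image of $\delta_0f\,du$ under $H$ therefore has a continuous, compactly supported density $g$.

By the implicit function theorem, every point in the support of $g$ is the image of a point of $U\times(0,1)^{J-K}$. Use a finite partition of unity to write $g=\sum_\ell g_\ell$, with each $g_\ell$ supported in the $t$-range of an interior product chart. In chart $\ell$, choose a smooth compactly supported $\psi_\ell(v)$ with $\int\psi_\ell\,dv=0$ and $\int\psi_\ell\,m\,dv=1$. Define $\xi_\ell$ by
$$\xi_\ell f\,du=g_\ell(t)\psi_\ell(v)\,dt\,dv$$
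in the chart, and by zero elsewhere.

The sum $\xi=\sum_\ell\xi_\ell$ is bounded, and it is smooth if $H$ and $f$ are. It satisfies $\mathbb E[\xi\mid T]=0$ and $\mathbb E[\xi m\mid T]=\mathbb E[\delta_0\mid T]$. For small $s>0$, the choices $p=(1+s\xi)/2$ and $\delta=s\delta_0$ are admissible and satisfy (A.4), with $\mathbb E[\delta]>0$. $\square$

### Proof of Theorem 3

Apply Lemma A.2. Let $a_j$ be the columns of $A$. The support of $H(\eta)$ has width $\sum_j|\theta^\top a_j|$ in the unit direction $\theta$. As a function on $\mathbb R^K$, this expression has kinks exactly on the distinct hyperplanes $a_j^\perp$, and its gradient jumps by $2a_j$ across the $j$-th. It therefore determines $J$, and it determines the columns up to order and sign. After permuting and reflecting confounders, $\tilde A=A$. The supports agree, so $\tilde c=c$.

For $|B|=K-1$, let $\theta_B$ be a unit vector orthogonal to the columns in $B$. Then $\theta_B^\top a_j\ne0$ for $j\notin B$. Let $F_B$ be the face that fixes $u_j$ at zero if $\theta_B^\top a_j>0$ and at one if $\theta_B^\top a_j<0$. This face is the set of minimizers of $\theta_B^\top H$, and $H$ is one-to-one on it. So each $u\in F_B$ is the only preimage of $H(u)$.

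The preimages $R$ of shrinking balls around $H(u)$ thus have positive volume and shrink to $u$. By continuity,
$$\frac{\int_Rf}{\operatorname{vol}R}\to f(u),\qquad\frac{\int_Rmpf}{\int_Rpf}\to m(u).$$
The left sides are the same in both models. Hence $\tilde f=f$ and $\tilde m=m$ on each $F_B$, and Lemma A.1 finishes the proof. $\square$

### Proof of Theorem 4

*(i)* The function $M_j(z)=\mathbb E\exp(z\eta_j)$ is entire, with $\log|M_j(z)|\le o(|z|^2)$. It has a zero. Otherwise Hadamard's factorization theorem and this growth bound would make it the exponential of a linear function, and $\eta_j$ would be constant.

The experiment identifies $\exp(c^\top z)\prod_jM_j(a_j^\top z)$. Its zero set is a union of hyperplanes with normals $a_j$. After permuting and rescaling confounders, it follows that $\tilde A=A$ and that $M_j$ and $\tilde M_j$ have the same zeros with multiplicities. By Hadamard's theorem their ratio is the exponential of a quadratic. Both logarithms are $o(z^2)$ on the real line, so the quadratic term vanishes. After shifting the confounders, the two models have the same $c$, $A$ and $V_j$.

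Fix $B$ and $\theta_B$ as in the previous proof, and tilt the population by $\exp(\lambda\theta_B^\top Y^{\mathrm S})$. The confounders remain independent, and the distribution of $\eta_B$ is unchanged. For $j\notin B$ and large $\lambda$, let $x_j(\lambda)$ solve $V_j'(x_j)=\lambda\theta_B^\top a_j$, and put $s_j=\eta_j-x_j$. Then $|x_j|\to\infty$. Since $V_j''\to\infty$, there are constants $\rho_\lambda\to\infty$ with
$$\{V_j'(x_j+s)-V_j'(x_j)\}\,s\ \ge\ \rho_\lambda\min(s^2,|s|)\quad\text{for all }s .$$
By integration by parts, the left side evaluated at $s_j$ has tilted mean one. Hence $s_j\to0$ in tilted mean.

Let $A_B^+$ be a left inverse of $A_B$. The observable
$$X=A_B^+\{Y^{\mathrm S}-c-A_{-B}\,x(\lambda)\}$$
differs from $\eta_B$ by a linear function of the $s_j$. Fix $u_B$ and $\zeta>0$. The event $|X-u_B|<\zeta$ has tilted probability bounded away from zero, and $p$ is bounded below. So the tilted mean of $Y^{\mathrm P}$ among observational units with $W=w$ in this event is within $C\zeta+o(1)$ of $m(u_B,x(\lambda))$. The same is true of $\tilde m$.

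Therefore $g=m-\tilde m$ satisfies $g(u_B,x(\lambda))\to0$ for every $B$ and $u_B$. Suppose $g$ has order $a\le K-1$, and let $|D|=a$. As in Lemma A.1, $\Delta_Dg$ depends only on $u_D$. Evaluating it along these points, with $B\supseteq D$, shows that it vanishes. Thus $g$ has order $a-1$, and by induction $g=0$.

*(ii)* Use the design of Theorem 2, with $m(u)=1/2+\sin(u_1)/4$. Choose $v\in\ker A$ with $v_1=1$. Conditionally on the line through $\eta$ in direction $v$, the variable $\eta_1$ has a density $g$ with $(\log g)''\ge-C$. The constant $C\ge0$ does not depend on the line.

For every $x$, we then have $g\ge\exp(-C/2)\,g(x)$ on at least one of $[x-1,x]$ and $[x,x+1]$. The integral of $(\sin t-a)^2$ over a unit interval is at least some $c_1>0$, uniformly in $a$ and in the interval. Hence
$$\int(\sin t-a)^2g(t)\,dt=\frac12\int\!\!\int_{x-1}^{x+1}(\sin t-a)^2g(t)\,dt\,dx\ \ge\ \frac{c_1}{2}\exp(-C/2).$$
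The line determines $T$, so $\operatorname{Var}(m\mid T)$ is bounded away from zero. The function
$$p=\frac12+\frac{\mathbb E[\delta\mid T]\,\{m-\mathbb E[m\mid T]\}}{2\operatorname{Var}(m\mid T)}\tag{A.5}$$
satisfies (A.4). If $\delta$ is a small positive constant, it takes values in $[1/4,3/4]$. $\square$

### Proof of Theorem 5

Write $b=b_n$, so that $nb^J=b^{-2}$. Constants in the upper bound depend only on $J$, $K$ and $L$.

*Upper bound, Step 1: The loadings.* Use the units with $W=w$ in the first half of the experiment. Choose an admissible $(\hat c,\hat A)$ whose support $\hat c+\hat A[0,1]^J$ is closest in Hausdorff distance to their convex hull. The density $f$ is bounded below, so every vertex of the cube is within $O_p(n^{-1/J})$ of a sampled $\eta$. The fitted and true supports are therefore at distance $\beta=O_p(n^{-1/J})=o_p(b)$.

The admissible matrices form a compact set. By the proof of Theorem 3, each is determined by its width function up to the order and signs of its columns. After relabeling, $\hat A-A$ is thus uniformly small when $\beta$ is small.

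For each $j$, choose two balls of fixed radius that are separated by $a_j^\perp$, lie on the same side of every other such hyperplane, and stay away from all of them. Both width functions are linear on each ball, and their gradients differ by $O(\beta)$. The change in gradient between the balls is $2a_j$ for one function and $2\hat a_j$ for the other. So $\hat A-A=O(\beta)$, and then $\hat c-c=O(\beta)$. From now on we condition on the first half of the experiment and assume $\beta/b$ is small.

*Step 2: Estimates on the faces.* Take the faces $F_B$ from the proof of Theorem 3. For small $\beta$ they are the same for $A$ and $\hat A$. Fix $B$, and let $v$ be the vertex of $F_B$ with $v_B=0$. Let $z_j=|\eta_j-v_j|$ for the $q=J-K+1$ coordinates outside $B$. With $A_B^+$ the Moore–Penrose inverse, define
$$X=A_B^+(Y^{\mathrm S}-c-Av),\qquad D=\theta_B^\top(Y^{\mathrm S}-c-Av).$$
Then $X=\eta_B+O(|z|)$ and $D=\sum_j|\theta_B^\top a_j|\,z_j$. The versions $\hat X$ and $\hat D$ based on $(\hat c,\hat A)$ are affine in $\eta$, and their coefficients are in error by $O(\beta)$.

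The change of variables from $(\eta_B,z)$ to $(\hat X,z)$ has constant Jacobian. In the new variables,
$$\hat D=\sum_j\alpha_jz_j+\Gamma(\hat X).$$
The $\alpha_j$ are bounded and bounded away from zero, and $\Gamma$ is affine with coefficients $O(\beta)$.

Identify $F_B$ with $[0,1]^{K-1}$. For $x\in F_B$, let $Q_x$ be a cube of side $b$ that lies within $O(b)$ of $x$ and at distance at least $C_0b$ from the boundary. For $t=1,2$, put
$$R_t=\{\hat X\in Q_x,\ \hat D\le tb\}.$$
On $R_t$, the vector $\eta$ is within $O(b)$ of $x$. If $C_0$ is large enough, the only constraints of the unit cube that bind on $R_t$ are $z_j\ge0$. The function $\Gamma$ varies by $O(\beta b)$ over $Q_x$. Integrating over the simplex in $z$ gives
$$\Pr(R_t)=\kappa_B\,f(x)\,b^{K-1}\{tb-\Gamma(x)\}^q\,\{1+O(b)\},\tag{A.6}$$
where $\kappa_B$ is of order one and does not depend on $x$ or $t$.

Let $N_t(x)$ count the units with $W=w$ in $R_t$ in the second half of the experiment. Its mean is of order $b^{-2}$, so its relative standard deviation is $O(b)$. Put
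$$\Lambda(x)=q\log\{N_2(x)^{1/q}-N_1(x)^{1/q}\}.$$
By (A.6), the unknown offset $\Gamma(x)$ cancels in the difference of roots.

Truncate $\Lambda(x)-\Lambda(v)$ to $[-L\sqrt J,L\sqrt J]$, and set it to zero if it is undefined. The result estimates $\log f(x)-\log f(v)$ with mean absolute error $O(b)$, uniformly in $x$. Here we use Chebyshev's inequality: a count deviates from its mean by a fixed fraction with probability $O(b^2)$.

Estimate $m(x)$ by the average of $Y^{\mathrm P}$ over observational units with $W=w$ in $R_1$, or by zero if there are none. The expected number of such units is of order $b^{-2}$, and $m$ varies by $O(b)$ on $R_1$. The mean absolute error is again $O(b)$.

*Step 3: Extension and integration.* Substitute these estimates into (A.1) to obtain bounded functions $\hat\Lambda$ and $\hat m$ on the cube. Each $\pi_\ell$ has its range in a single face, so the omitted terms $\log f(v)$ add up to a constant. Thus $\hat\Lambda(u)$ estimates $\log f(u)$ up to that constant, and $\hat m(u)$ estimates $m(u)$. Both have mean absolute error $O(b)$, uniformly in $u$. By Fubini's theorem,
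$$\frac{\int\hat m\exp(\hat\Lambda)\,du}{\int\exp(\hat\Lambda)\,du}$$
estimates $\int mf$ with conditional mean absolute error $O(b)$. Let $\hat\tau$ be the difference of these ratios between the two treatment levels.

*Lower bound.* Use the design of Theorem 2, with $f=1$ and $H(u)=Au$ for any admissible $A$. Let $\rho_j(u)=\min(u_j,1-u_j)$, and let $\rho_*(u)$ be the $K$-th largest of these numbers.

For each set of $K+1$ coordinates, choose a vector in $\ker A$ that is supported on the set and has maximum norm one. Let $m$ be an affine function with values in $[1/3,2/3]$ whose gradient is orthogonal to none of these vectors.

Given $u$, take the $K$ coordinates with the largest $\rho_j$ and any one other coordinate. Orient the corresponding kernel vector $v$ so that this other coordinate moves toward its farther endpoint. Then $u+\rho_*(u)v$ lies in the cube and has the same image as $u$. So the range $R(T)$ of $m$ on the fiber $\{u:Au=T\}$ satisfies $R(T)\ge c_1\rho_*(u)$ for every $u$ in the fiber.

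Given $T$, the vector $\eta$ is uniform on this convex fiber. Shrink the fiber by a factor of three toward a maximizer of $m$, and separately toward a minimizer. Each copy has probability $3^{-(J-K)}$, and the values of $m$ on the two copies differ by at least $R(T)/3$. Hence $\operatorname{Var}(m\mid T)\ge c_2R(T)^2$. It follows that there is a $c_3>0$ such that (A.5) takes values in $[1/4,3/4]$ whenever $|\delta|\le c_3\rho_*$.

Let $\chi_j=\min(1,\rho_j/b)$. For a small constant $s>0$, define
$$\delta_0=sb\sum_{|B|\le K-1}(-1)^{|B|}\prod_{j\in B}\chi_j,\qquad\delta_1=sb\prod_{j=1}^J(1-\chi_j),\qquad\delta_2=\delta_0-\delta_1 .$$
The function $\delta_0$ has order $K-1$ and Lipschitz constant $O(s)$. As $b\to0$,
$$\frac{\mathbb E[\delta_0]}{sb}\to(-1)^{K-1}\binom{J-1}{K-1}\ne0 .$$
Expanding the product in $\delta_1$ shows that every term of $\delta_2$ contains at least $K$ factors $\chi_j$. So $|\delta_2|\le2^Js\rho_*$, which is at most $c_3\rho_*$ for small $s$.

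Compare the model $(p,m)$, where $p$ is given by (A.5) with $\delta=\delta_2$, with the model $(1/2,m+\delta_0)$. Both belong to $\mathcal P$, and their effects differ by an amount of order $sb$. By (A.4), the first generates the same data as $(1/2,m+\delta_2)$. This differs from the second only through $\delta_1$, which is at most $sb$ and is supported on a set of volume $(2b)^J$.

The success probabilities are bounded away from zero and one. The Kullback–Leibler divergence between the two samples is therefore at most
$$Cn\,\mathbb E[\delta_1^2]\le C2^Js^2\,nb^{J+2}=C2^Js^2 .$$
For small $s$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two models, any estimator then misses $\tau$ by at least half the difference in effects with probability at least $1/4$. $\square$
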